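# Network Newton Beyond Quadratic Penalties: Roundness, Almost-Linear Time, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems in which every node of a network holds a convex function on $\mathbb R^p$ and every edge penalizes the difference between its endpoints are considered. Network Newton uses a quadratic penalty and seeks a cost that is insensitive to conditioning. We ask for which penalties such a cost is attainable. Call a penalty *round* if the angle between a displacement and the resulting change of gradient is bounded away from a right angle. All powers $\|\cdot\|^q$ with $1<q<\infty$ are round. The contributions are: (i) For round penalties, $p\ge2$, and arbitrary convex local functions with polynomially bounded data, a randomized algorithm reaches any inverse polynomial accuracy on a network of size $m$ in $m^{1+\beta}p^{O(1)}$ operations, for every fixed $\beta>0$. (ii) For every semialgebraic convex penalty in dimension $p\ge3$ that is positive away from its zero at the origin and is not round, the same task is as hard as general sparse linear programming. This includes the network lasso and Huber penalties. Costs refer to total work in real arithmetic, not to rounds of communication.

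## I. Introduction

In many network problems each agent has its own convex cost, and decisions are tied together by penalizing disagreement across links. The penalty may stand in for a consensus constraint, as in distributed gradient descent [2], or be part of the model, as in the network lasso [3]. In both cases first order methods slow down when the costs are poorly conditioned, the penalty is heavy, or the network is poorly connected.

The network Newton methods of Mokhtari, Ling, and Ribeiro [1] address this for the quadratic penalty. On quadratic costs their contraction factor does not involve the largest local curvature. It still tends to one when the smallest curvature or the inverse penalty coefficient vanishes. This leaves a basic question. When can a penalized objective be minimized at roughly the cost of reading the network, whatever the local functions and their conditioning?

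Answers are known in special cases. Fully quadratic problems with the penalty of [1] take nearly linear time [4], [5]. So do scalar problems with a quadratic penalty and certain piecewise quadratic local functions [6]. More generally, scalar problems are dual to convex flow problems, which take almost-linear time [7], [8]; a recent preprint gives nearly linear time for linear costs [9]. For vector variables there are fast algorithms for particular multicommodity objectives with fixed demands, which correspond to linear local functions [10], [11], and for networks of small treewidth [12]. On the negative side, two-commodity flow is as hard as linear programming [14], and total variation systems are as hard as general linear systems [13]. These results do not say where the boundary lies.

The main goal of this paper is to locate it. We define round penalties and an algorithm for them (Section II). We prove that it runs in almost-linear time for arbitrary convex local functions of vector variables, under polynomial bounds on the data (Theorem 1, Sections III and IV). We then show that, for $p\ge3$, every other semialgebraic penalty that vanishes only at the origin encodes linear programming with linear overhead (Theorem 2, Section V). Unless all sparse linear programs can be solved in almost-linear time, roundness is therefore exactly the right condition within this class. The paper closes with open questions (Section VI).

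Several ingredients are borrowed. Roundness is the $\delta$-monotonicity of quasiconformal analysis [15], [16]. The outer loop is iterative refinement [17]. Taking many small steps measured in an $\ell_1$ norm comes from [8], with growing weights in [18] and with cut trees in [19]. The trees are updated as in [20]. What is added is a way to carry arbitrary convex functions of vectors through such a scheme. A subtree is summarized by one vector and one norm on $\mathbb R^p$, and the cost of keeping the summary current is charged to the decrease of the objective.

**Notation.** The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $|\cdot|$, and $\|x\|_M^2=x^TMx$. For an oriented edge $e=(i,j)$ and vertex values $y=[x_1;\dots;x_n]$ we write $\partial_ey=x_i-x_j$. The symbol $\tilde O$ hides factors $(p\log m)^{O(1)}$. Hidden constants may depend on the fixed parameters $\beta,\kappa,C$ introduced below. High probability means $1-m^{-c}$ for any desired constant $c$.

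## II. Algorithm definition

We consider a connected network with $n$ nodes and let $m$ be the number of nodes plus the number of edges. Given convex functions $f_i,\psi_e:\mathbb R^p\to\mathbb R$, the objective is
$$F(y)=\sum_e\psi_e(\partial_ey)+\sum_if_i(x_i).\tag{1}$$
The objective of [1] has $\psi_e(d)=w_e\|d\|^2/2$, with the inverse penalty coefficient $\alpha$ absorbed into $f_i$.

A convex function $\psi$ is *$\kappa$-round*, where $\kappa\ge1$, if any subgradients $g$ at $d$ and $g'$ at $d'$ satisfy
$$\langle g-g',d-d'\rangle\ge\kappa^{-1}\|g-g'\|\,\|d-d'\|.\tag{2}$$
It is *round* if this holds for some $\kappa$. Sums of $\kappa$-round functions are $\kappa$-round.

Integration along segments gives (2) when $\psi$ is $C^1$, is $C^2$ off the origin, and each of its Hessians has condition number at most $\kappa$. Hessians at different points may have arbitrarily different sizes. Thus $\|d\|^q$ is round with $\kappa=\max\{q-1,1/(q-1)\}$.

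### A. The step problem

Round functions are differentiable when $p\ge2$ (Lemma 1). Define
$$D_\psi(d;v)=\psi(d+v)-\psi(d)-\langle\nabla\psi(d),v\rangle .$$
At the current iterate $y$, put $D_e(v)=D_{\psi_e}(\partial_ey;v)$. Then
$$F(y+z)-F(y)=L(z)+\sum_eD_e(\partial_ez),\qquad L(z)=\sum_iL_i(z_i).\tag{3}$$
Here $L_i(z_i)$ is $f_i(x_i+z_i)-f_i(x_i)$ plus a linear term, so $L_i$ is convex and $L_i(0)=0$.

We replace each $D_e$ by a function of one variable. With a fixed unit vector $\mathbf e_1$, the constant $c_0$ of Lemma 1, and a small $\varepsilon_1=m^{-O(1)}$, set
$$h_e(r)=\frac{D_e(r\mathbf e_1)+\varepsilon_1r}{4c_0^2\sqrt p},\qquad H(z)=\sum_eh_e(|\partial_ez|).\tag{4}$$
Each $h_e$ is convex and increasing on $[0,\infty)$, with $h_e(0)=0$.

The step problem has a target $\Lambda>0$. If some $z^*$ satisfies
$$L(z^*)\le-\Lambda,\qquad H(z^*)\le\Lambda,\tag{5}$$
we must find $z$ with
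$$L(z)\le-\Lambda/\Gamma,\qquad H(z)\le\Lambda,\tag{6}$$
where $\Gamma=\tilde O(1)$.

An *outer iteration* attempts this for all powers of two $\Lambda$ in a range $[m^{-O(1)},m^{O(1)}]$. It keeps the best point among $y$ and the candidates $y+tz$, where $t=(8c_0^3\sqrt p\,\Gamma)^{-c_0}$. The remaining parameters are fixed in (16).

### B. Trees and quotes

Movement across an edge is charged at a rate that grows as the edge is used. For $j\ge0$, choose $r_{e,j}$ by bisection and define $c_{e,j}$ so that
$$\Lambda_j=2^j\Lambda/m,\qquad\Lambda_j\le h_e(r_{e,j})\le2\Lambda_j,\qquad c_{e,j}=\theta\Lambda_j/r_{e,j}.\tag{7}$$
To *install level $j$* of $e$ is to add a copy of $e$ with capacity $c_{e,j}$. The total installed capacity of $e$ is $c_e$.

The installed copies are represented by a rooted tree $T$. Its leaves are the network nodes, its edges $a$ have capacities $u_a>0$, and it has three properties.

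- **(T1)** Each copy has a walk in $T$ between its endpoints. The capacity $u_a$ is the total capacity of the walks through $a$, counted with multiplicity.
- **(T2)** Every $z\in\mathbb R^{np}$ extends to values $X$ on all vertices of $T$ such that
$$\sum_au_a|\partial_aX|\le\gamma\sum_ec_e|\partial_ez|.\tag{8}$$
- **(T3)** Some vertices, including the root and the leaves, are *hubs*. The nearest hubs below a non-leaf hub $v$ are its *children*, and the part of $T$ from $v$ down to them is the *block* of $v$. Blocks have at most $2k$ vertices. A path from a leaf to the root crosses fewer than $\nu$ blocks.

We add a *top block* that has no edges, no hub of its own, and the root as its only child.

Every hub $v$ holds a pending displacement $\delta_v\in\mathbb R^p$. It may also hold a *quote* $(g_v,N_v)$, consisting of a vector and a norm of the form $N_v(\delta)=|R_v\delta|$. A hub with a quote is *clean*, and so is its block. Other blocks are *dirty*, and their hubs have $\delta_v=0$.

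Leaves are always clean. Their quotes describe the gradient and Hessian of a smoothed $L_i$. Let
$$\varphi_i(s)=\log\int\exp\big(\langle s,x\rangle-L_i(x)/\mu\big)\,dx.\tag{9}$$
Leaf $i$ stores an anchor $\bar z_i$, a vector $s_i$, and a matrix $\Sigma_i$ such that
$$0.99\,\Sigma_i\preceq\nabla^2\varphi_i(s_i)\preceq1.01\,\Sigma_i,\qquad\|\bar z_i-\nabla\varphi_i(s_i)\|_{\Sigma_i^{-1}}\le\eta.\tag{10}$$
With $\Sigma_i^{-1/2}$ denoting the inverse Cholesky factor, its quote is
$$g_i=\mu s_i,\qquad N_i(\delta)=32\mu\eta\,|\Sigma_i^{-1/2}\delta|.\tag{11}$$
To *refresh* the leaf is to add $\delta_i$ to $\bar z_i$, reset $\delta_i$ to zero, and restore (10).

Now consider the block of a hub $v$ whose children $w$ are clean. For a displacement $\Delta$ of its vertices, define
$$\operatorname{lin}(\Delta)=\sum_w\langle g_w,\Delta_w\rangle,\qquad\operatorname{mov}(\Delta)=\sum_wN_w(\Delta_w)+\sum_au_a|\partial_a\Delta|.\tag{12}$$
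The last sum runs over the edges of the block and is called the *friction*.

A *test* of the block has one of two outcomes. It may return an *improving* displacement, with $\Delta_v=0$, $\operatorname{mov}(\Delta)=\xi$, and $\operatorname{lin}(\Delta)\le-2\xi$. Otherwise it certifies that the block is *settled*:
$$|\operatorname{lin}(\Delta)|\le4\operatorname{mov}(\Delta)\quad\text{whenever }\Delta_v=0.\tag{13}$$
For the top block the condition $\Delta_v=0$ is absent.

The hub of a settled block is given a quote and a linear map $P_v$ from $\mathbb R^p$ to displacements of the block. They satisfy $(P_v\delta)_v=\delta$ and, for all $\delta$ and $\Delta$,
$$\langle g_v,\delta\rangle=\operatorname{lin}(P_v\delta),\qquad2\operatorname{mov}(P_v\delta)\le N_v(\delta),\qquad N_v(\Delta_v)\le8p\operatorname{mov}(\Delta).\tag{14}$$

### C. The step routine

To *execute* $\Delta$ in a block is to add $\Delta_w$ to $\delta_w$ for every child $w$ and subtract $\Delta_v$ from $\delta_v$. To *flush* a clean non-leaf hub is to execute $P_v\delta_v$ and discard the quote.

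Executions are reported to network edges by sampling. Each tree edge $a$ of the block emits a Poisson number of tokens with mean $u_a|\partial_a\Delta|/\tau$. A token picks one passage of a walk through $a$, with probability proportional to capacity, and goes to the corresponding network edge. An edge has *earned* level $j$ once it holds $(2^j-1)\ell_0$ tokens.

**Algorithm 1 (step routine).** Install level $0$ of every edge and build $T$ with all blocks dirty. Set the anchors, the pending displacements, and a *score* to zero, and establish (10). Every execution adds its friction to the score. Repeat the following pass, leaving as soon as the score reaches $\theta\Lambda$.

1. While a clean child $v$ of a dirty block has $N_v(\delta_v)\ge\xi$, flush it, or refresh it if it is a leaf. Each time add $\xi/2$ to the score.
2. Test a dirty block whose children are all clean. If an improving displacement is returned, execute it and add $\xi/2$ to the score. Otherwise quote its hub or, for the top block, leave the loop.
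3. If some earned levels are not installed, install them all and update $T$. Just before changing $T$, flush from the top down every clean hub whose block is removed. New blocks are dirty.

Finally flush all clean non-leaf hubs from the top down. Put $\hat z_i=\bar z_i+\delta_i$ and return $z=\hat z/(50J)$.

## III. Convergence rate

We make two assumptions.

**Assumption 1.** Oracles return values and subgradients of the $f_i$ and $\psi_e$. For a constant $C$, all subgradients at a point $x$ have norm at most $(m+\|x\|)^C$, and $F$ has a minimizer of norm at most $m^C$.

**Assumption 2.** We have $2\le p\le m$, and every $\psi_e$ is $\kappa$-round.

No smoothness or strong convexity is required of the $f_i$. The target accuracy is $m^{-C}$. We add $m^{-3C}\|x\|^2/2$ to each $f_i$, which raises the minimum by at most $m^{-C}/2$, and from now on $F$ is the modified objective.

Starting from $y=0$, the objective never increases. Hence the iterates and the minimizer $y^*$ have norm $m^{O(1)}$. Fix $R=m^{O(1)}$ bounding $\|y-y^*\|$. Every $L_i$ is then $m^{-O(1)}$-strongly convex, with subgradients bounded by $(m+\|x\|)^{O(1)}$. For $j=O(\log m)$, the numbers $r_{e,j}$ lie between $m^{-O(1)}$ and $m^{O(1)}$.

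Roundness enters only through the next lemma, which is essentially the quasisymmetry theorem of [15].

**Lemma 1.** *Let $p\ge2$ and let $\psi$ be $\kappa$-round. Then $\psi$ is differentiable. There is $c_0\ge1$, depending only on $\kappa$, such that*
$$\begin{aligned}D_\psi(d;v)&\le c_0D_\psi(d;v')&&\text{if }\|v\|\le\|v'\|,\\D_\psi(d;v)&\le c_0D_\psi(d+v;-v),\\D_\psi(d;tv)&\le t^{1+1/c_0}D_\psi(d;v)&&\text{if }0\le t\le1.\end{aligned}\tag{15}$$

*Proof.* See Appendix A. ∎

Let $k$ be a power of two of order $m^{\beta'}$, where $\beta'$ is a small absolute multiple of $\beta$. Let $\ell_0$ be a large constant multiple of $\log m$. With $\gamma,\nu,A$ from the propositions below, set
$$\begin{gathered}J=\lceil\log_25m\rceil+1,\qquad\Gamma_1=20p\nu(8p)^\nu,\qquad\theta=\frac1{800\gamma J^2\Gamma_1},\qquad\Gamma=\frac{100J}{\theta},\\\mu=\frac{\theta\Lambda}{4m(A+1)},\qquad\eta=\frac1{1000\sqrt p\,\Gamma_1},\qquad\xi=32\mu\eta^2,\qquad\tau=\frac{\theta\Lambda}{m\ell_0}.\end{gathered}\tag{16}$$
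In particular $14\nu\xi\le\theta\Lambda/m$. The following three propositions are proved in Section IV.

**Proposition 1.** *Suppose at most $mJ$ copies, with polynomially bounded capacity ratio, are installed in adaptively chosen batches. With high probability, (T1)–(T3) can be maintained with $\gamma=\tilde O(1)$ and $\nu=O(1)$ in total time $\tilde O(mk^2)$. An update removes a set of blocks closed under taking ancestors, and places new blocks above the remaining subtrees. Delivering a token costs $\tilde O(1)$.*

**Proposition 2.** *For a leaf with $N_i(\delta_i)\le2\xi$, put $x=\bar z_i+\delta_i$ and $\Psi_i=\mu(\langle s_i,x\rangle-\varphi_i(s_i))$. There is $A=O(p\log m)$ such that*
$$L_i(x)\le\Psi_i+\mu(A+1),\tag{17}$$
*and, whenever $\|x'\|\le R$,*
$$L_i(x')\ge\Psi_i+\langle g_i,x'-x\rangle+\Gamma_1N_i(x'-x)-\mu(A+1).\tag{18}$$
*Initially $\Psi_i\le\mu A$, and a refresh raises $\Psi_i$ by at most $\xi/2$. The initialization and each of polynomially many refreshes cost $\tilde O(1)$ and succeed with high probability.*

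**Proposition 3.** *Testing a block and computing a quote that satisfies (14) take $(kp)^{O(1)}$ operations, with an absolute exponent.*

We first show that the score measures actual progress.

**Lemma 2.** *Every clean hub satisfies $N_v(\delta_v)\le2\xi$, and every execution has $\operatorname{mov}\le\xi$. At the end, $L(\hat z)\le\theta\Lambda/2-\mathrm{score}$.*

*Proof.* A block is cleaned or improved only after Step 1 has finished. At that moment its children have $N_w(\delta_w)<\xi$, and they do not change while the block is clean. By (14) and induction, a flush has $\operatorname{mov}\le N_v(\delta_v)/2\le\xi$. An improving displacement has $\operatorname{mov}=\xi$. Either kind of execution therefore leaves the children with $N_w(\delta_w)\le2\xi$.

Consider the potential
$$\Pi=\sum_{\text{leaves }i}\big[\Psi_i+N_i(\delta_i)\big]+\sum_{\text{other clean hubs }v}\big[\langle g_v,\delta_v\rangle+N_v(\delta_v)\big].$$
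An execution raises the terms of the children by at most $\operatorname{lin}+\operatorname{mov}-\text{friction}$. This has three consequences.

- An improving displacement lowers $\Pi$ by at least $\xi+\text{friction}$.
- A flush removes the term of $v$. By (14), it lowers $\Pi$ by at least $N_v(\delta_v)/2+\text{friction}$.
- A refresh removes $N_i(\delta_i)\ge\xi$ and adds at most $\xi/2$.

Quoting a hub or replacing dirty blocks does not change $\Pi$. Thus $\Pi$ falls by at least the score. Initially $\Pi\le n\mu A$. At the end, (17) gives $\Pi\ge L(\hat z)-n\mu(A+1)$. It remains to note that $2n\mu(A+1)\le\theta\Lambda/2$. ∎

Next we show that growing capacities control the movement across edges.

**Lemma 3.** *Let $j_e$ be the last installed level of $e$. With high probability, $j_e<J$ for all $e$, and*
$$\sum_e\Lambda_{j_e}\le5\Lambda,\qquad H\big(\hat z/(5J)\big)\le10\Lambda.\tag{19}$$

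*Proof.* The tree has at most $\nu n$ blocks. The total friction, including the final flushes, is therefore at most $\theta\Lambda+(\nu n+1)\xi\le2\theta\Lambda$.

Given the past, each execution produces Poisson numbers of tokens. The total count, as a function of its accumulated mean, can thus be coupled with a unit rate Poisson process. The same is true of the count at each edge. The total mean is at most $2m\ell_0$. Poisson tail bounds give two facts with high probability:

- There are at most $4m\ell_0$ tokens in total.
- For every $e$ and $j<J$, edge $e$ has earned level $j+1$ once its accumulated mean reaches $2^{j+2}\ell_0$.

The first fact gives $\sum_e2^{j_e}\le5m$. This proves $j_e<J$ and the first bound in (19).

Let $\tilde z_i$ be $\bar z_i$ plus all pending displacements on the path from $i$ to the root. Initially $\tilde z=0$, and finally $\tilde z=\hat z$. Only executions change $\tilde z$. An execution changes $\partial_e\tilde z$ by the signed sum of $\partial_a\Delta$ over the edges of the block on the tree path between the endpoints of $e$. By (T1), $c_e$ times the $\ell_1$ norm of this change is at most $\tau$ times the mean number of tokens sent to $e$. That amount is in turn at most the friction, which is at most $\xi$.

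Consider the period in which the highest installed level of $e$ is $j$. Weight the changes of $\partial_e\tilde z$ in this period by $c_{e,j}$. The executions preceding the one that earns level $j+1$ contribute at most $2^{j+2}\ell_0\tau=4\theta\Lambda_j$.

An earned level is installed by the end of the next pass, unless the routine stops first. The tree path crosses at most $2\nu$ blocks. Each is executed at most three times per pass and once in the final flush. The remaining executions therefore contribute at most $14\nu\xi\le\theta\Lambda_j$.

So $\partial_e\tilde z$ moves by at most $5\theta\Lambda_j/c_{e,j}=5r_{e,j}$ during the period. The $r_{e,j}$ are nondecreasing in $j$, whence $|\partial_e\hat z|\le5Jr_{e,j_e}$. By (7), $H(\hat z/(5J))\le2\sum_e\Lambda_{j_e}\le10\Lambda$. ∎

If the routine runs out of moves, the local certificates combine into a global one.

**Lemma 4.** *If the top block is found settled, then all values $X$ on the vertices of $T$ satisfy*
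$$\Big|\sum_i\langle g_i,X_i\rangle\Big|\le\Gamma_1\Big(\sum_iN_i(X_i)+\sum_au_a|\partial_aX|\Big).\tag{20}$$

*Proof.* All hubs are clean and all blocks are settled. In the block of $v$, apply (13) to $X-P_vX_v$ and use (14):
$$|\operatorname{lin}(X)-\langle g_v,X_v\rangle|\le4\operatorname{mov}(X)+2N_v(X_v)\le20p\operatorname{mov}(X).$$
The top block satisfies the same bound without the term in $g_v$. When summed over all blocks, the expressions inside the absolute values telescope to $\sum_i\langle g_i,X_i\rangle$.

Apply the last inequality of (14) repeatedly. It bounds $\operatorname{mov}(X)$ in any block by $(8p)^\nu$ times those terms of the bracket in (20) that lie in or below the block. Each term is counted for at most $\nu$ blocks, which gives (20). ∎

**Lemma 5.** *With high probability, Algorithm 1 takes $\tilde O(mk^{O(1)})$ operations, with an absolute exponent of $k$. If (5) holds for some $z^*$ with $\|z^*\|\le R$, then with high probability its output satisfies (6).*

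*Proof.* At most $2\theta\Lambda/\xi+1=\tilde O(m)$ operations add $\xi/2$ to the score. Every other block operation can be charged to one of these or to the creation of a block. Propositions 1–3 give the running time.

We claim that $L(\hat z)\le-\theta\Lambda/2$. If the score reaches $\theta\Lambda$, this is Lemma 2. Suppose instead that the top block is found settled.

For $r\ge r_{e,j}$, convexity gives $h_e(r)\ge r\Lambda_j/r_{e,j}$. Hence $c_{e,j}r\le\theta(\Lambda_j+h_e(r))$ for all $r\ge0$. Summing over the installed levels yields
$$c_er\le\theta\big(2\Lambda_{j_e}+Jh_e(r)\big).$$
Apply this to $z^*$ and to $\hat z/(5J)$. By (5) and (19),
$$\sum_ec_e|\partial_e(z^*-\hat z)|\le\theta\Lambda\big[10+J+5J(10+10J)\big]\le200\,\theta J^2\Lambda.$$

Extend $z^*-\hat z$ to $X$ by (T2). The final flushes do not change the leaf quotes, so (20) still holds. Sum (18) with $x'=z_i^*$, and use (17) and (20). The terms $N_i(X_i)$ cancel, leaving
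$$-\Lambda\ge L(z^*)\ge L(\hat z)-200\,\Gamma_1\gamma\theta J^2\Lambda-\theta\Lambda/2.$$
The middle term on the right equals $\Lambda/4$, and the claim follows.

The functions $L$ and $H$ are convex and vanish at zero. The claim and (19) therefore give (6) for $z=\hat z/(50J)$. ∎

**Theorem 1.** *Fix $\beta>0$, $\kappa$, and $C$. Under Assumptions 1 and 2, the algorithm returns a point whose objective value in (1) is within $m^{-C}$ of the minimum, with high probability. It uses $O(m^{1+\beta}p^c)$ real arithmetic operations and oracle calls, where $c$ depends only on $\beta,\kappa,C$.*

*Proof.* Suppose the gap $G=F(y)-F(y^*)$ is at least $m^{-C}/2$. Optimality of $y^*$ gives
$$\sum_eD_{\psi_e}\big(\partial_ey^*;\partial_e(y-y^*)\big)\le G.$$
The second line of (15) then gives $\sum_eD_e(\partial_e(y^*-y))\le c_0G$. By (3), $L(y^*-y)\le-G$.

Put $z^*=(y^*-y)/\sqrt p$, so that $|\partial_ez^*|\le\|\partial_e(y^*-y)\|$. Choose $\varepsilon_1$ with $2mR\varepsilon_1\le m^{-C}/2$. Convexity and the first line of (15) yield
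$$L(z^*)\le-\frac G{\sqrt p},\qquad H(z^*)\le\frac{c_0^2G+G}{4c_0^2\sqrt p}\le\frac G{2\sqrt p}.$$
Thus (5) holds for a power of two $\Lambda\in[G/(2\sqrt p),G/\sqrt p]$.

Let $z$ be the corresponding output, which satisfies (6) by Lemma 5. The first line of (15) gives $\sum_eD_e(\partial_ez)\le4c_0^3\sqrt p\,\Lambda$. The third line and the choice of $t$ now give
$$F(y+tz)-F(y)\le-\frac{t\Lambda}\Gamma+4c_0^3\sqrt p\;t^{1+1/c_0}\Lambda=-\frac{t\Lambda}{2\Gamma}.$$

Each outer iteration therefore removes a fraction $1/\tilde O(1)$ of the gap. The initial gap is $m^{O(1)}$, so $\tilde O(1)$ iterations suffice. Lemma 5 and the choice of $k$ give the running time. A union bound covers the polynomially many randomized calls. ∎

**Remark 1.** Condition numbers, the spectral gap of the network, and the coefficient $\alpha$ do not appear in the bound, beyond the polynomial range of Assumption 1. The algorithm is coordinated through $T$. Unlike network Newton, it is not restricted to exchanges between neighbors.

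## IV. Implementation issues

### A. Maintaining the tree

We use the following result of [21], with the running time of [22]. Consider a connected graph on $N$ vertices with polynomially bounded capacity ratio. In nearly linear time, and with failure probability $N^{-c}$ for any constant $c$, one can compute a rooted tree of height $O(\log N)$ whose leaves are the vertices. Give each tree edge the capacity of the graph cut that it induces. Then any vertex set can be separated from its complement in the tree at a cost of at most $\gamma_0=(\log N)^{O(1)}$ times its cut capacity in the graph.

*Proof of Proposition 1.* Decompose each coordinate of a vertex function into its threshold cuts, extend each cut to the tree, and add the extensions. This gives (8) with factor $\gamma_0$.

We make two adjustments. First, graphs with fewer than $k$ vertices are padded with pendant vertices, which are deleted afterwards. The capacity ratio and failure probability then have the required form in terms of $m$. Second, the tree is made binary. A child holding a fraction $\rho$ of its parent's leaves is placed at depth at most $\lceil\log_2(1/\rho)\rceil$ below that parent. The height remains $O(\log m)$. Giving the added vertices the parent's value preserves (8).

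Declare the vertices at depths divisible by $\log_2k$ to be hubs. Blocks then have at most $2k$ vertices, and a root path crosses $O(1)$ of them.

Apply this construction to the level $0$ copies to get $T_0$. To add a set of copies to a tree, open all blocks above their endpoints. The edges of these blocks and the new copies form a connected graph, the *core*. Replace the core by a tree built as above, leaving the unopened subtrees attached to their hubs. Delete vertices with no network node below them.

Routing each core edge along its new tree path, and dropping excursions into deleted parts, preserves (T1). The factor in (T2) is multiplied by $\gamma_0$. The number of blocks on a root path grows by $O(1)$.

Choose $Q=O(1)$ with $k^Q>mJ$. Keep trees $T_0,\dots,T_Q$, with common blocks stored once, and use $T=T_Q$. We require that $T_\ell$ omit fewer than $k^{Q-\ell}$ of the installed copies. After a batch, take the least $\ell$ for which this fails. Rebuild $T_\ell$ by adding to $T_{\ell-1}$ all the copies that it omits, and set all later trees equal to $T_\ell$. This gives $\gamma=\gamma_0^{Q+1}$ and $\nu=O(1)$.

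Such a rebuild has a core of size $O(k^{Q-\ell+2})$ and occurs at most $mJ/k^{Q-\ell}$ times. The total time is $\tilde O(mk^2)$. A retained block of $T_{\ell-1}$ lies above no endpoint of an omitted copy. Its whole subtree was therefore also part of the previous $T_Q$, so the update has the stated form.

Finally, each tree edge stores the core edges routed through it, and each core edge lies in $O(\log m)$ such lists. A token samples from these lists in proportion to capacity. It reaches a copy after at most $Q+1$ choices. ∎

### B. Leaf quotes

The derivatives $\nabla\varphi_i(s)$ and $\nabla^2\varphi_i(s)$ are the mean and covariance of the log-concave density in (9). A centered log-concave real variable satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ [23]. Hence $\varphi=\varphi_i$ is self-concordant.

We use three standard consequences [24], writing $\varphi^*$ for the convex conjugate. If $r=\|h\|_{\nabla^2\varphi(s)}\le1/2$, then
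$$(1-r)^2\nabla^2\varphi(s)\preceq\nabla^2\varphi(s+h)\preceq(1-r)^{-2}\nabla^2\varphi(s),\tag{21}$$
$$\varphi(s+h)\le\varphi(s)+\langle\nabla\varphi(s),h\rangle+r^2.\tag{22}$$
If $\lambda=\|x-\nabla\varphi(s)\|_{\nabla^2\varphi(s)^{-1}}\le1/2$, then
$$\varphi^*(x)\le\langle s,x\rangle-\varphi(s)+\lambda^2.\tag{23}$$

We also use log-concave sampling [25], [26]. Suppose a log-concave density has an evaluation oracle, and we know a ball of radius $m^{-O(1)}$ on which it is within a constant factor of its maximum. Suppose also that its second moment is $m^{O(1)}$. Then its mean and covariance can be estimated to accuracy $\zeta$ in its covariance norm, with high probability, in time $(p\log m/\zeta)^{O(1)}$. This applies to (9) whenever $\|s\|\le m^{O(1)}$. The ball is found by the ellipsoid method.

*Proof of Proposition 2.* Strong convexity bounds (9) by a Gaussian integral. This gives $\varphi\le(L_i/\mu)^*+A$. In the other direction, restrict the integral to a ball of radius $m^{-O(1)}$ around $x$ and apply Jensen's inequality. Together these give
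$$\mu\varphi^*(x)\ge L_i(x)-\mu A\ \ \text{for all }x,\qquad\mu\varphi^*(x)\le L_i(x)+\mu A\ \ \text{for }\|x\|\le R.\tag{24}$$
The parameter $\mu$ enters these estimates only through its logarithm. A large constant multiple of $p\log m$ is therefore a valid choice of $A$ in (16).

If $N_i(\delta_i)\le2\xi$, then $\|x-\nabla\varphi(s_i)\|_{\Sigma_i^{-1}}\le3\eta$. So (23) applies with $\lambda\le4\eta$, and
$$\Psi_i\le\mu\varphi^*(x)\le\Psi_i+16\mu\eta^2=\Psi_i+\xi/2.\tag{25}$$
With (24), this proves (17), the initial bound, and the bound for a refresh.

For $\|h\|_{\Sigma_i}\le1/4$, use $\varphi^*(x')\ge\langle s_i+h,x'\rangle-\varphi(s_i+h)$ and (22). Maximizing over $h$ gives
$$\mu\varphi^*(x')\ge\Psi_i+\langle g_i,x'-x\rangle+\frac\mu4\|x'-x\|_{\Sigma_i^{-1}}-\mu.$$
Since $32\eta\sqrt p\,\Gamma_1\le1/4$, this and (24) prove (18).

To refresh, compute an estimate $\hat x$ of $\nabla\varphi(s_i)$ with error at most $\eta/10$ in the norm $\|\cdot\|_{\Sigma_i^{-1}}$. Take the Newton step $s_i'=s_i+\Sigma_i^{-1}(x-\hat x)$. By (21), the Hessian along the step lies between $0.95\,\Sigma_i$ and $1.05\,\Sigma_i$. Consequently,
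$$\|\nabla\varphi(s_i')-x\|_{\Sigma_i^{-1}}\le0.1\eta+0.05\cdot3.1\eta<\eta/3.$$
Estimating the new covariance restores (10).

To initialize, start from a subgradient of $L_i/\mu$ at zero. There $\varphi\le A$, whereas $\inf\varphi=-\varphi^*(0)\ge-A$. By (22), Newton steps scaled to a small constant local length lower $\varphi$ by a constant, until the Newton decrement is below a small constant. This takes $O(A)$ steps. Another $O(\log(1/\eta))$ full steps, estimated as above, give (10).

It remains to bound the vectors $s$. Strong convexity gives $\Sigma_i\preceq m^{O(1)}I$, so polynomially many refreshes keep $\|x\|\le m^{O(1)}$. Every $s$ at which we sample has $\varphi(s)-\langle s,x\rangle\le m^{O(1)}$. This follows from descent during the damped steps, and from (23) and (24) otherwise. Since $\varphi^*\le m^{O(1)}$ on balls of polynomial radius,
$$\|s\|\le\varphi(s)-\langle s,x\rangle+\varphi^*\big(x+s/\|s\|\big)\le m^{O(1)}.\qquad∎$$

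### C. Block quotes

*Proof of Proposition 3.* We have $\operatorname{mov}(\Delta)=|B\Delta|$ for an injective matrix $B$ with $b=O(kp)$ rows. An $\ell_1$ norm can be minimized over an affine subspace of $\mathbb R^b$ within a factor of two in $b^{O(1)}$ operations. Indeed, the point of least Euclidean norm is within a factor $\sqrt b$, and $O(b^2)$ projected subgradient steps from it suffice.

For the test, minimize $\operatorname{mov}$ in this way subject to $\Delta_v=0$ and $\operatorname{lin}=-1$. A value of at most $1/2$ gives an improving displacement after rescaling. A larger value, or infeasibility, certifies (13).

For the quote we build a barycentric spanner [27]. Keep displacements $\Delta^1,\dots,\Delta^p$ with $\operatorname{mov}=1$ whose values at $v$ form a basis. For each $l$, minimize $\operatorname{mov}(\Delta)$ within a factor of two, subject to the $l$th coordinate of $\Delta_v$ in this basis being one. If the value is below $1/2$, normalize the solution and substitute it for $\Delta^l$. This at least doubles the absolute determinant.

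To start, use the Euclidean norm $\delta\mapsto\min\{\|B\Delta\|:\Delta_v=\delta\}$. Take the minimizing lifts of an orthonormal basis and normalize them. In this norm the determinant starts at no less than $b^{-p/2}$ and never exceeds one. There are thus $O(p\log b)$ substitutions.

At termination, every coordinate of every $\Delta_v$ has absolute value at most $4\operatorname{mov}(\Delta)$. For $\delta=\sum_lt_l\Delta^l_v$, set
$$P_v\delta=\sum_lt_l\Delta^l,\qquad N_v(\delta)=2\sum_l|t_l|.$$
Define $g_v$ by the first relation in (14). The other two relations follow. ∎

## V. Penalties that are not round

We compare with the following problem, called $\mathrm{LP}(C')$. The input is a vector $b$ and a matrix $M$ with $N$ nonzero entries. The matrix has no zero rows or columns, and its rows have $\ell_1$ norm at most one. It is promised that $Mx=b$ has a solution with entries in $[0,1]$. The task is to find $x$ with entries in $[0,1]$ and $|Mx-b|\le N^{-C'}$.

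By scaling, slack variables, and bisection on the objective, this captures linear programming with polynomially bounded data and solutions, to inverse polynomial accuracy.

Fix a penalty $\psi$. A *gadget* is a function
$$\pi(v)=w\,\psi(d+v)-\langle g,v\rangle-c,\qquad w>0.$$
It can be realized on an edge of weight $w$ by translating one endpoint and moving the affine terms into the local functions. Failure of roundness produces gadgets that enforce agreement in one coordinate while ignoring another.

**Lemma 6.** *Let $p\ge3$. Let $\psi:\mathbb R^p\to\mathbb R$ be convex and not round, with $\psi(0)=0$ and $\psi>0$ elsewhere. For every $\varepsilon>0$ there are an injective linear map $\iota:\mathbb R^3\to\mathbb R^p$ and gadgets $\pi_0,\pi_1,\pi_2$ such that all $a=(a_0,a_1,a_2)\in[-2,2]^3$ satisfy*
$$\begin{aligned}\pi_l(\iota a)&\ge|a_l|-\varepsilon&&\text{for }l=0,1,2,\\\pi_0(\iota a)&\le\varepsilon&&\text{if }a_0=0,\\\pi_1(\iota a),\ \pi_2(\iota a)&\le\varepsilon&&\text{if }a_1=a_2=0.\end{aligned}\tag{26}$$

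*Proof.* See Appendix B. ∎

**Theorem 2.** *Let $\psi$ be as in Lemma 6 and semialgebraic. For every $C'$ there is $C$ with the following property. Any instance of $\mathrm{LP}(C')$ can be transformed in $O(N)$ operations into an instance of (1) that has $m=\Theta(N)$, has $\psi_e=w_e\psi$ with $w_e>0$, and satisfies Assumption 1. Each $f_i$ is an affine function plus a multiple of the distance to a polytope of constant complexity. Any point within $m^{-C}$ of the minimum value yields a solution of the linear program in $O(N)$ operations.*

*Proof.* For each $\varepsilon$, the valid parameters in Lemma 6 form a nonempty set, and this family of sets is semialgebraic. It has a semialgebraic selection, and a semialgebraic function of $\varepsilon$ is bounded by a power of $1/\varepsilon$ near zero [28]. So all parameters, the reciprocal weights, and the inverse of $\iota$ on its range are bounded by $\varepsilon^{-O(1)}$.

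The selection is fixed once $\psi$ is fixed. Bisection evaluates it to inverse polynomial precision in $O(\log(1/\varepsilon))$ operations. Starting from $\varepsilon/2$ absorbs the rounding. We take $\varepsilon=N^{-C'-1}/21$.

Introduce variables for the partial sums of each row. This rewrites $Mx=b$ as $N$ homogeneous equations in three variables each, with coefficients in $[-1,1]$. Every variable is confined to a subinterval of $[-1,1]$. The last partial sum of row $j$ is confined to $\{b_j\}$. All rows share an initial partial sum confined to $\{0\}$, which will make the network connected.

For now, constrain every node to the image under $\iota$ of a polytope in $[-1,1]^3$. There are three kinds of main nodes.

- Each variable has a node with $a_1=a_2=0$ and $a_0$ in its interval.
- Each equation has a node whose coordinates $(a_0,a_1,a_2)$ satisfy that equation.
- Each equation has two ports. Port $l\in\{1,2\}$ satisfies $a_0=a_l$.

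A *link of type $l$* between nodes with values $x$ and $x'$ uses a new middle node $x''\in\iota[-1,1]^3$ and costs $\pi_l(x''-x)+\pi_l(x''-x')$. Only the middle node is translated to realize these gadgets, so different links do not conflict.

Join each equation node to its port $l$ by a link of type $l$. Join the equation node, port 1, and port 2 to the first, second, and third variable of the equation by links of type $0$. There are $10N$ edges.

Take a solution of the linear program. Give each equation node its three values, and give its ports the same $a_1,a_2$. Place each middle node at one end of its link. By (26), every edge costs at most $\varepsilon$. So the constrained minimum is at most $10N\varepsilon$.

Conversely, a link of type $l$ costs at least the mismatch of its ends in coordinate $l$, minus $2\varepsilon$. At a feasible point within $\varepsilon$ of the minimum, the mismatches therefore total at most $(20N+1)\varepsilon$. Read the values from the variable nodes. The residual of each equation is at most the sum of its five mismatches. Adding residuals along rows gives $|Mx-b|\le N^{-C'}$.

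Finally we remove the constraints. On the constraint set, the subgradients of the objective have norm at most some $U=N^{O(1)}$. Add to each $f_i$ the distance to its polytope, multiplied by $U$. By the subgradient inequality at the projected point, projecting every node onto its polytope never increases the new objective. Thus the minimum is unchanged and is attained at polynomial norm, and approximate minimizers can be projected. Semialgebraicity gives polynomial growth of the subgradients of $\psi$. Taking $C$ large completes the proof. ∎

**Remark 2.** At a point where $\psi$ is twice differentiable, (2) forces the Hessian to vanish or to have condition number bounded in terms of $\kappa$. For $p\ge3$, Theorem 2 therefore covers the Huber penalty, the smooth strictly convex penalty $\sqrt{1+\|d\|^2}-1$, and $\sum_l|d_l|^q$ for rational $q>1$ other than $2$. In contrast, $\|d\|^q$ falls under Theorem 1.

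**Remark 3.** The bias of the quadratic penalty motivates the adaptive method of [1]. Suppose the penalties are minimized and differentiable at zero. Then a consensus point minimizes (1) only if it minimizes every $f_i$. An exact penalty must therefore have a kink at zero, and by Lemma 1 it is not round. This is the case for the network lasso penalty $\|d\|$.

## VI. Conclusions

With polynomially bounded data, round penalties permit almost-linear time minimization for arbitrary convex local functions in every fixed dimension $p\ge2$. For $p\ge3$, every other semialgebraic convex penalty that is positive away from its zero at the origin is as hard as sparse linear programming. The second statement is a reduction and not an unconditional lower bound.

The algorithm has large polylogarithmic factors, and its behavior in finite precision has not been analyzed. Classifying the non-round penalties for $p=2$, replacing $m^\beta$ by a power of $\log m$, and attaining the same total cost with exchanges between neighbors only are left open.

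## Appendix A: Proof of Lemma 1

Put $\sigma=1/\kappa$. Choose a subgradient $G(x)$ at each point, and use it in place of the gradient in $D_\psi$. Fix $d$ and let $g(v)=G(d+v)-G(d)$. We first show that, for some $c_1\ge1$ depending only on $\kappa$,
$$\|g(v)\|\le c_1\|g(v')\|\qquad\text{if }0<\|v\|\le2\|v'\|.\tag{27}$$

Call a move from $b$ to $b'$ *allowed* if its unit direction $u$ satisfies $\langle g(b),u\rangle\ge-\sigma\|g(b)\|/2$. For such a move, (2) gives
$$\sigma\big(\|g(b)\|-\|g(b')\|\big)\le\langle g(b')-g(b),u\rangle\le\|g(b')\|+\tfrac\sigma2\|g(b)\|.$$
Hence $\|g(b)\|\le4\kappa\|g(b')\|$. Writing $\hat b=b/\|b\|$, we use two kinds of allowed moves.

*Inward moves.* Since $p\ge2$, there is a unit vector $w\perp b$ with $\langle g(b),w\rangle\ge0$. The direction $\sqrt{1-\sigma^2/4}\,w-\sigma\hat b/2$ is allowed. Moving a distance $\sigma\|b\|/2$ along it multiplies the norm by $\sqrt{1-\sigma^2/4}$.

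*Outward moves.* Suppose $\|b'\|\ge2\|b\|$ and $\|\hat b'-\hat b\|\le\sigma/2$. Write
$$b'-b=\|b'\|(\hat b'-\hat b)+(\|b'\|-\|b\|)\hat b.$$
Since $\langle g(b),\hat b\rangle\ge\sigma\|g(b)\|$, we get $\langle g(b),b'-b\rangle\ge0$. So the move is allowed.

Let $I=\lceil2\pi\kappa\rceil$. A number of inward moves depending only on $\kappa$ takes $v$ to a nonzero point of norm at most $2^{-I}\|v'\|$. From there, $I$ outward moves reach $v'$. This proves (27).

Now $D_\psi(d;v)=\int_0^1\langle g(tv),v\rangle\,dt$, and the integrand is nonnegative and nondecreasing. Using its values at $1/2$ and $1$, together with (2) and (27), we find
$$\frac{\|v\|\,\|g(v)\|}{2\kappa c_1}\le D_\psi(d;v)\le\|v\|\,\|g(v)\|.$$
The product $\|v\|\,\|g(v)\|$ is symmetric in $d$ and $d+v$. With (27), this gives the first two lines of (15) for $c_0=2\kappa c_1^2$.

Let $\chi(t)=D_\psi(d;tv)$. For almost every $t$,
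$$t\chi'(t)=\chi(t)+D_\psi(d+tv;-tv)\ge(1+1/c_0)\chi(t).$$
Integration gives the third line. The first and third lines imply $D_\psi(d;v)=o(\|v\|)$, so $\psi$ is differentiable. ∎

## Appendix B: Proof of Lemma 6

Constants in this appendix depend only on $\psi$. The hypotheses imply that $\psi(v)\ge c'\|v\|$ for $\|v\|\ge1$, with $c'>0$.

**A gadget with two scales.** We claim that for every $K>1$ there are a nonzero proper subspace $W$, lengths $r=Kr'\le1$, and a gadget $\pi_A$ such that
$$\pi_A(v)\ge\|Pv\|-3pr'\ \ \text{for all }v,\qquad\pi_A(v)\le2pr'\ \ \text{for }v\in W,\ \|v\|\le r.\tag{28}$$
Here $P$ is the orthogonal projection onto $W^\perp$.

Let $\zeta=1/(4pK^{p+1})$. Since $\psi$ is not round, there are points $b,b'$ with subgradients $g,g'$ such that
$$\langle g-g',b-b'\rangle<\varrho:=\zeta\|g-g'\|\,\|b-b'\|.$$
We may assume $\|b-b'\|\le1$. Indeed, if the segment is subdivided, the triangle inequality shows that some piece satisfies the same strict inequality.

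Let $\ell,\ell'$ be the corresponding supporting affine functions. The function $\psi-(\ell+\ell')/2$ is at least $|\ell-\ell'|/2$ everywhere, and is less than $\varrho/2$ at $b$ and $b'$. For small $t>0$, consider
$$S=\{x:(1+t)\psi(x)-(\ell(x)+\ell'(x))/2\le\varrho\}.$$
This is a compact convex set with $b,b'$ in its interior. It lies in a slab of width $4\zeta\|b-b'\|$.

By John's theorem, $d+E\subseteq S\subseteq d+pE$ for some point $d$ and some ellipsoid $E$ centered at zero. The shortest semiaxis of $E$ is at most $2\zeta\|b-b'\|$. The longest is at least $\|b-b'\|/(2p)$. These two bounds have ratio $K^{p+1}$, so some interval $(r',Kr')$ between them contains no semiaxis length. Let $W$ be spanned by the semiaxes of length at least $r=Kr'$.

Shift and rescale the function defining $S$ to obtain $\chi$ with $\min\chi=\chi(x_0)=0$ and $S=\{\chi\le1\}$. By convexity, $x_0+(x-x_0)/\max\{1,\chi(x)\}$ belongs to $S$ for every $x$. Hence
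$$\|P(x-d)\|\le2pr'\chi(x)+3pr'.$$
The gadget $\pi_A(v)=2pr'\chi(d+v)$ satisfies (28).

**A gadget at any prescribed scale.** We claim that there is a constant $c$ with the following property. For every unit vector $w$ and every $s\in(0,1]$, there are a gadget $\pi_B$ and a vector $\lambda$ with $\langle\lambda,w\rangle=1$, $\|\lambda\|\le c$, and
$$\pi_B(v)\ge|\langle\lambda,v\rangle|-s\ \ \text{for all }v,\qquad\pi_B(v)\le cs\ \ \text{for }\|v\|\le s.\tag{29}$$

Complete $w$ to an orthonormal basis $(w_l)$, put $s'=2\sqrt p\,s$, and let $G$ select subgradients of $\psi$. Define
$$q(d)=\langle G(d+sw)-G(d),w\rangle,\qquad V(d)=\sum_l\big[\psi(d+s'w_l)+\psi(d-s'w_l)-2\psi(d)\big].$$
Integrate both over a box centered at zero, with half-length $R_0$ along $w$ and $1$ in the other directions.

By linear growth, a large constant $R_0$ has the following property on every line through the box parallel to $w$. The slope of $\psi$ is at least $c'/2$ beyond $R_0-1$, and at most $-c'/2$ before $1-R_0$. The integral of $q$ telescopes along these lines, so it is at least a constant times $s$. The integral of each term of $V$ also telescopes, and it is $O(s^2)$ because $\psi$ is Lipschitz on bounded sets. Hence some $d$ satisfies
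$$0\le V(d)<c_2\,s\,q(d)$$
for a constant $c_2$.

Let $\ell,\ell'$ support $\psi$ at $d$ and $d+sw$, with the selected slopes. We have $0\le\psi-\ell\le V(d)$ on the convex hull of the points $d\pm s'w_l$. This hull contains the ball of radius $2s$ around $d$. It follows that $\|G(d+sw)-G(d)\|\le V(d)/s$. Set
$$\lambda=\frac{G(d+sw)-G(d)}{q(d)},\qquad\pi_B(v)=\frac{(2\psi-\ell-\ell')(d+v)}{q(d)}.$$
We have $2\psi-\ell-\ell'\ge|\ell-\ell'|$ and $|\ell(d)-\ell'(d)|\le s\,q(d)$. These give (29) with $c=3c_2+1$.

**Combining the gadgets.** Put $s=\sqrt{rr'}$ and $\rho=r/(2c+4)$. Both $r'/s$ and $s/\rho$ are $O(K^{-1/2})$. We apply (29) at scale $3s$, which is at most one for large $K$. Choose a unit vector $w_1\in W$ and obtain $\pi_{B,1}$ and $\lambda_1$.

Suppose first that $\dim W\ge2$. Choose a unit vector $w_2\in W$ orthogonal to $\lambda_1$, and obtain $\pi_{B,2}$ and $\lambda_2$. The vectors $v_1=w_1-\langle\lambda_2,w_1\rangle w_2$ and $v_2=w_2$ are dual to $\lambda_1,\lambda_2$. With a unit vector $w'\in W^\perp$, take
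$$\iota a=sa_0w'+\rho(a_1v_1+a_2v_2),\qquad\pi_0=\pi_A/s,\qquad\pi_l=\pi_{B,l}/\rho\quad(l=1,2).$$

If instead $\dim W=1$, then $W^\perp$ contains orthonormal vectors $w_1',w_2'$, because $p\ge3$. Take
$$\iota a=\rho a_0w_1+s(a_1w_1'+a_2w_2'),\qquad\pi_0=\pi_{B,1}/\rho,\qquad\pi_1=\pi_2=\pi_A/s.$$

In both cases, for $a\in[-2,2]^3$, the component of $\iota a$ in $W$ has norm at most $r$. Its component in $W^\perp$ has norm at most $3s$. Therefore (28) and (29) give (26) with $\varepsilon=O(K^{-1/2})$. Taking $K$ large proves the lemma. ∎
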